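# Worst-Case Noise Amplification in Cross-Channel Unlabeled Sensing under the Restricted Full Rank Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-channel unlabeled sensing, $M$ signals of length $N$ must be recovered after their samples have been permuted among the channels. For distinct signals in $k$-dimensional subspaces, Koka, Tsakiris, Béjar Haro and Muma proved that $N\ge 2Mk$ samples give uniqueness under a restricted full rank property (RFRP). We determine how far this guarantee can be strengthened to stability. For $k\ge2$ and all subspaces satisfying their hypothesis, every estimator amplifies noise in the worst case by at least $c(M^2k/N)^{1/6}$ over $\mathbb C$ and $c(M^2k/N)^{1/4}$ over $\mathbb R$, even if the channels may be renamed. We construct subspaces that satisfy the hypothesis and attain these bounds up to absolute constants, for $CMk\log^2(2M)\le N\le M^2k$ over $\mathbb C$ and for $CMk\le N\le M^2k$ over $\mathbb R$. Bounded amplification therefore takes $\Theta(M^2k)$ samples under the RFRP, whereas $Mk$ samples suffice for suitable subspaces that violate it.

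## 1. Introduction

Unlabeled sensing concerns the recovery of a signal from measurements whose order has been lost [1]. In its *cross-channel* form, introduced in [2], the time of each sample is known but its channel is not. Koka, Tsakiris, Béjar Haro and Muma [3] let each of the $M$ channels lie in its own subspace $\mathscr E_m\subset\mathbb C^N$. With $K=\max_{m,n}\dim(\mathscr E_m+\mathscr E_n)$, they proved that distinct channel signals are determined up to renaming if $N\ge MK$ and every $\mathscr E_m+\mathscr E_n$ has the $K$-RFRP. Their application, calcium imaging, is noisy. This raises the question of whether a similar number of samples can give stable recovery, at least for well-chosen subspaces.

The closest results concern one real $k$-dimensional subspace shared by all channels, where the task is to recover $M$ points from sorted projections. Lester and Sørensen [4], building on work of Matoušek, Přívětivý and Škovroň and of Hair and Sahai, showed that $O(k\log M\log\log M)$ generic samples give uniqueness. Dym et al. [5] showed that the distortion is $\Omega(\sqrt M)$ for $k\ge2$, whatever the number of samples. Local stability results for unlabeled and homomorphic sensing appear in [1], [6]. These results do not settle the case of distinct subspaces, in which bounded amplification is possible. We show that the RFRP itself is then an obstacle to stability, and we quantify its cost.

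Our lower bound starts from an idea of [5]: one signal is moved to the origin while the other signals hide the move. The underlying fact, that intermediate points make quadratic transport cheap, is also used in [7]. Our constructions use the channel sum of [2], [3], a standard random expander, and the first-moment path count familiar from greedy path models [8].

**Main Contributions:** (i) For $k\ge2$, Theorem 1 gives a lower bound on the worst-case noise amplification of all $k$-dimensional subspaces covered by [3]. At $N=MK$, it is of order $M^{1/6}$ over $\mathbb C$ and $M^{1/4}$ over $\mathbb R$. (ii) Corollary 1 transfers the bound to the sparse model of [3], even with known supports. (iii) Theorem 2 matches the bound up to constants for $N\le M^2k$, provided that $N\ge CMk\log^2(2M)$ over $\mathbb C$ or $N\ge CMk$ over $\mathbb R$.

**Notation:** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $q=\dim_{\mathbb R}\mathbb F$. Vectors and matrices are bold, $x(i)$ is the $i$th entry of $\boldsymbol x$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A standard Gaussian vector in a $k$-dimensional space has $\mathbb E\|\boldsymbol g\|^2=k$, and is circularly symmetric if $\mathbb F=\mathbb C$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $M\ge2$ and
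$$R=M^2k/N.$$

## 2. Cross-Channel Unlabeled Sensing: limits of stable recovery

Let $\mathscr E_1,\dots,\mathscr E_M\subset\mathbb F^N$ be subspaces of dimension $k$. Let $\mathcal X$ be the space of matrices $\boldsymbol X=(\boldsymbol x_1\cdots\boldsymbol x_M)$ with $\boldsymbol x_m\in\mathscr E_m$. A *shuffle* $\Pi$ permutes the entries within each row, and a *renaming* $P$ permutes the columns. Put
$$d(\boldsymbol X,\boldsymbol X')=\min_\Pi\|\boldsymbol X-\Pi(\boldsymbol X')\|,\qquad \Delta(\boldsymbol X,\boldsymbol X')=\min_P\|\boldsymbol X-P(\boldsymbol X')\|.$$

**Definition 1 ($K$-Restricted Full Rank Property [3]).** For $k\le K\le N$, a $k$-dimensional subspace has the $K$-RFRP if any $K$ rows of a basis matrix have rank $k$.

The hypothesis of [3] implies that each $\mathscr E_m$ has the $K$-RFRP for some $K\le2k$. Our lower bound needs only this consequence.

**Definition 2 (Noise Amplification).** Let $\kappa$ and $\kappa_\circ$ be the smallest constants such that, for all $\boldsymbol X,\boldsymbol X'\in\mathcal X$,
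$$\|\boldsymbol X-\boldsymbol X'\|\le\kappa\,d(\boldsymbol X,\boldsymbol X'),\qquad \Delta(\boldsymbol X,\boldsymbol X')\le\kappa_\circ\,d(\boldsymbol X,\boldsymbol X').$$
Each is infinite if no such constant exists. Clearly $1\le\kappa_\circ\le\kappa$.

Given $\boldsymbol Y=\Pi(\boldsymbol X)+\boldsymbol W$, any minimizer of $d(\cdot,\boldsymbol Y)$ over $\mathcal X$ has error at most $2\kappa\|\boldsymbol W\|$. Conversely, the midpoint of $\boldsymbol X$ and the nearest shuffle of $\boldsymbol X'$ is an observation of either matrix with noise $d(\boldsymbol X,\boldsymbol X')/2$. Hence no estimator has a worst-case ratio of error to noise below $\kappa_\circ$, even up to renaming. By continuity, restricting to pairwise distinct channels changes neither constant.

Both lower bounds below compare $\boldsymbol X$ with the matrix $\boldsymbol X'$ obtained by setting its $m$th column to zero. Since $\boldsymbol X'$ has a zero column,
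$$\Delta(\boldsymbol X,\boldsymbol X')\ge\min_n\|\boldsymbol x_n\|.\tag{1}$$
A *chain* in row $i$ is a sequence $x_m(i)=z_0,z_1,\dots,z_j,z_{j+1}=0$ whose interior terms are the entries of distinct other channels. Its *cost* is $\sum_l|z_l-z_{l+1}|^2$. Matching $z_l$ in $\boldsymbol X$ to $z_{l+1}$ in $\boldsymbol X'$ gives
$$d(\boldsymbol X,\boldsymbol X')^2\le\sum_i\Gamma_{im},\tag{2}$$
where $\Gamma_{im}$ is the least cost of a chain in row $i$.

Let $\boldsymbol U_n$ be an orthonormal basis matrix of $\mathscr E_n$, and let $\lambda_{in}\le1$ be the squared norm of its $i$th row. Thus $\sum_i\lambda_{in}=k$. Call a set of samples *free* for channel $n$ if it has at most $k-1$ elements and indexes linearly independent rows of $\boldsymbol U_n$. The values of $\boldsymbol x_n$ on a free set can be prescribed while $\|\boldsymbol x_n\|$ is made arbitrarily large.

We first record what happens without the RFRP.

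**Proposition 1.** *For $k\ge2$, arbitrary subspaces satisfy $\kappa_\circ^2\ge M(k-1)/N$. If $N\ge Mk$, coordinate subspaces with disjoint supports satisfy $\kappa\le\sqrt2$.*

*Proof.* Independently for each $n$, choose $k$ rows of $\boldsymbol U_n$ with probability equal to the squared modulus of their determinant. By the Cauchy–Binet formula, this is a probability distribution that selects row $i$ with probability $\lambda_{in}$. Deleting a uniformly random selected row leaves a free set $\mathcal F_n$ with $\Pr(i\in\mathcal F_n)=(k-1)\lambda_{in}/k$.

Let $s_{im}$ count the channels $n\ne m$ with $i\in\mathcal F_n$. Given a unit vector $\boldsymbol x_m$, choose the other signals with norm at least one so that, in every row $i$, these $s_{im}$ entries divide the segment $[0,x_m(i)]$ equally. By (1) and (2),
$$\kappa_\circ^{-2}\le\sum_i\frac{|x_m(i)|^2}{1+s_{im}}.$$
Average over the columns $\boldsymbol x_m$ of $\boldsymbol U_m$, take expectations and sum over $m$. Since $\mathcal F_m$ is independent of $s_{im}$,
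$$M\kappa_\circ^{-2}\le\frac1{k-1}\sum_i\mathbb E\sum_m\frac{\mathbf 1\{i\in\mathcal F_m\}}{1+s_{im}}\le\frac N{k-1},$$
because each inner sum is zero or one.

For disjoint supports, two corresponding rows have at most one nonzero entry each, say $a$ and $a'$, in the same column. Their squared matching distance is $\min\{|a-a'|^2,|a|^2+|a'|^2\}\ge|a-a'|^2/2$. ∎

Under the RFRP, a signal concentrated on few samples can be hidden by prescribing the other channels on those samples. Signals spread over many samples must overlap, and can then be hidden by random signals. The next lemma covers both mechanisms.

**Lemma 1.** *Let $a\in\mathbb F\setminus\{0\}$, $\nu\in\{1,2\}$ and $W>0$. Suppose that finitely many independent random points $z_n\in\mathbb F$ satisfy*
$$\sum_n\Pr(|z_n-y|\le u|a|)\ge Wu^\nu\qquad\text{for all }y\in[0,a],\ 0<u\le1.$$
*Then the cheapest chain from $a$ to $0$ through these points has expected cost at most $C|a|^2W^{-1/\nu}$.*

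*Proof.* If $W\le1$, use the direct step. Otherwise let $J=\lceil W^{1/\nu}\rceil$. For $0\le j\le J$, let $h_j\le|a|$ be the distance from $ja/J$ to the nearest point among $0$, $a$ and the $z_n$. Independence gives $\Pr(h_j>u|a|)\le e^{-Wu^\nu}$, so $\mathbb Eh_j^2\le C|a|^2W^{-2/\nu}$. The walk through these nearest points costs at most $3|a|^2/J+6\sum_jh_j^2$. Erasing its loops gives the required chain. ∎

**Theorem 1.** *Let $k\ge2$, and suppose that each $\mathscr E_m$ has dimension $k$ and has the $K$-RFRP for some $K\le2k$. Then*
$$\kappa_\circ\ge c\,(M^2k/N)^{1/6}\quad\text{if }\mathbb F=\mathbb C,\qquad \kappa_\circ\ge c\,(M^2k/N)^{1/4}\quad\text{if }\mathbb F=\mathbb R.$$

*Proof.* Put $\rho=R^{1/(q+1)}$. We must show that $\kappa_\circ^2\ge c\rho$. Since $\kappa_\circ\ge1$ and $R\le M^2$, we may assume $M\ge4$ and $\rho\ge1$. If $\rho^q>M$, Proposition 1 gives $\kappa_\circ^2\ge R/(2M)\ge\rho/2$. We therefore assume $\rho^q\le M$ and put $\lambda_0=\rho/M\le1$.

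*Step 1: free sets.* Let $r_n(\mathcal I)$ be the rank of the rows of $\boldsymbol U_n$ indexed by $\mathcal I$. Among the sets of rank less than $k$, choose $\mathcal Z_n$ to maximize $|\mathcal Z|-4r_n(\mathcal Z)$. The RFRP gives $|\mathcal Z_n|<2k$, and comparison with the empty set gives $r_n(\mathcal Z_n)<k/2$.

If $\mathcal I$ is disjoint from $\mathcal Z_n$ and $r_n(\mathcal I)<k/2$, then $\mathcal Z_n\cup\mathcal I$ has rank less than $k$. Maximality then forces $|\mathcal I|\le4r_n(\mathcal I)$. Hence
$$r_n(\mathcal I)\ge\min\{k/2,\ |\mathcal I|/4\}\qquad\text{whenever }\mathcal I\cap\mathcal Z_n=\emptyset.\tag{3}$$

Let $\mathcal Z_*$ consist of the samples that lie in more than $M/2$ of the sets $\mathcal Z_n$, so $|\mathcal Z_*|\le4k$. Define
$$\mathcal H_m=\{i\notin\mathcal Z_*:\lambda_{im}>\lambda_0\},\qquad b=\lceil4/\lambda_0\rceil.$$
We have $|\mathcal H_m|\le k/\lambda_0$ and $k-1\ge k/2$. By (3), every $\mathcal I\subset\mathcal H_m\setminus\mathcal Z_n$ therefore satisfies $|\mathcal I|\le b\min\{r_n(\mathcal I),k-1\}$.

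Edmonds' theorem [9] states that a matroid can be partitioned into $b$ independent sets if every subset has size at most $b$ times its rank. Applied to the rank function $\min\{r_n,k-1\}$, it partitions $\mathcal H_m\setminus\mathcal Z_n$ into $b$ possibly empty sets that are free for channel $n$.

*Step 2: a random pair.* Fix $m$ and let $\boldsymbol x_m$ be standard Gaussian in $\mathscr E_m$. Given $\boldsymbol x_m$, choose the other signals independently, each by one of the following rules with probability $1/2$.

- **(A)** Pick one of the $b$ free sets and a number $\tau\in[0,1]$ uniformly at random. Choose $\boldsymbol x_n$ equal to $\tau\boldsymbol x_m$ on that set, with $\|\boldsymbol x_n\|^2\ge k$.
- **(B)** Draw a standard Gaussian $\boldsymbol g\in\mathscr E_n$. Take $\boldsymbol x_n=4\boldsymbol g$ if $\|4\boldsymbol g\|^2\ge k$. Otherwise take a fixed vector of $\mathscr E_n$ with squared norm $k$.

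By the Paley–Zygmund inequality, a standard Gaussian vector in dimension $j\ge1$ has squared norm at least $j/2$ with probability at least $1/12$. Thus (1) gives $\mathbb E\Delta(\boldsymbol X,\boldsymbol X')^2\ge k/24$. Using (2) and summing over the $M$ choices of $m$, we get
$$\frac{Mk}{24\kappa_\circ^2}\le\sum_{i,m}\mathbb E\Gamma_{im}.\tag{4}$$

*Step 3: the cost of one row.* Write $a=x_m(i)$ and $\lambda=\lambda_{im}=\mathbb E|a|^2$. If $\lambda=0$, the row costs nothing.

Suppose that $i\in\mathcal H_m$. At least $M/2-1\ge M/4$ channels $n\ne m$ have $i\notin\mathcal Z_n$. Through rule (A), each of them places a uniform point of $[0,a]$ in row $i$ with probability $1/(2b)$. Conditionally on $\boldsymbol x_m$, Lemma 1 applies with $\nu=1$ and $W=M/(8b)\ge\rho/40$. Hence
$$\mathbb E\Gamma_{im}\le C\lambda_{im}/\rho\qquad(i\in\mathcal H_m).\tag{5}$$

For the other rows, let $\ell_{ij}$ count the channels $n$ with $\lambda_{in}\in(2^{-j-1},2^{-j}]$. Let $j$ be the index of the interval containing $\lambda$, and let $n\ne m$ be another channel counted by $\ell_{ij}$. In rule (B), the projection of $\boldsymbol g$ onto the hyperplane $\{\boldsymbol v\in\mathscr E_n:v(i)=0\}$ is independent of $g(i)$. With probability at least $1/12$, this projection alone ensures $\|4\boldsymbol g\|^2\ge8(k-1)\ge k$.

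Since $\lambda/2\le\lambda_{in}\le2\lambda$, the law of $x_n(i)$ on $\{|z|\le2|a|\}$ therefore dominates Lebesgue measure multiplied by $c\lambda^{-q/2}e^{-q|a|^2/(4\lambda)}$. If $\ell_{ij}\ge2$, Lemma 1 with $\nu=q$ yields
$$\mathbb E[\Gamma_{im}\mid\boldsymbol x_m]\le C\ell_{ij}^{-1/q}\,|a|\sqrt\lambda\,e^{|a|^2/(4\lambda)}.$$
The density of $a$ is proportional to $e^{-q|a|^2/(2\lambda)}$, so integration gives
$$\mathbb E\Gamma_{im}\le C\,2^{-j}\ell_{ij}^{-1/q}.\tag{6}$$
If $\ell_{ij}=1$, the direct step gives the same bound.

*Step 4: summation.* The terms in (5) total at most $CMk/\rho$. The terms in (6) belonging to a given pair $(i,j)$ total at most
$$C2^{-j}\ell_{ij}^{1-1/q}\le C2^{-j}\left(\rho^{q-1}+\ell_{ij}/\rho\right).$$
For $i\notin\mathcal Z_*$, only intervals with $2^{-j}<2\lambda_0$ are needed. Moreover, $|\mathcal Z_*|\le4k$ and $\sum_{i,j}2^{-j}\ell_{ij}\le2Mk$. Consequently,
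$$\sum_{i,m}\mathbb E\Gamma_{im}\le C\left(\frac{Mk}\rho+\rho^{q-1}N\lambda_0+\rho^{q-1}k\right)\le\frac{CMk}\rho,$$
where we used $\rho^{q+1}=M^2k/N$ and $\rho^q\le M$. Now (4) gives $\kappa_\circ^2\ge c\rho$. ∎

**Remark 1.** Almost every choice of subspaces satisfies the hypothesis of Theorem 1. In particular, take $k\ge2$ and $N=Mk$. The disjointly supported subspaces of Proposition 1 have $\kappa\le\sqrt2$, yet almost every perturbation of them, however small, has $\kappa_\circ\ge cM^{1/6}$.

### 2.1 Cross-Channel Unlabeled Compressed Sensing

The dictionary condition of [3, Corollary 2] is subject to the same obstruction.

**Corollary 1.** *Let $\boldsymbol x_m=\boldsymbol D\boldsymbol\beta_m$ with $\boldsymbol D\in\mathbb C^{N\times p}$, where $\boldsymbol\beta_m$ ranges over the vectors supported on a known set $\mathcal I_m$ of size $k\ge2$. Put $K=\max_{m,n}|\mathcal I_m\cup\mathcal I_n|$. Suppose that $K\le N$ and that every $K\times k$ submatrix of $\boldsymbol D$ has rank $k$. Then every estimator of the signals $\boldsymbol x_m$ up to renaming has worst-case noise amplification at least $c(M^2k/N)^{1/6}$.*

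*Proof.* The columns indexed by $\mathcal I_m$ span a $k$-dimensional subspace with the $K$-RFRP, and $K\le2k$. Apply Theorem 1. ∎

## 3. Matching Constructions

We build basis matrices $\boldsymbol E_m\in\mathbb F^{N\times k}$ from a family of *blocks* $(\mathcal I,\mathcal J)$. Here $\mathcal I$ is a set of samples, $\mathcal J$ is a set of channels, and different blocks have disjoint sample sets. Write $\boldsymbol x_m=\boldsymbol E_m\boldsymbol\beta_m$ and $\boldsymbol\beta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_M)$. The rows of $\boldsymbol E_m$ are of two kinds.

- If $(i,m)\in\mathcal I\times\mathcal J$ for some block, row $i$ is $\boldsymbol g_{im}^\top/\sqrt{|\mathcal I|}$, where the $\boldsymbol g_{im}\in\mathbb F^k$ are independent standard Gaussians. We call $x_m(i)$ a *main entry*.
- Otherwise, row $i$ is $(\varepsilon^{w(i,m,1)},\dots,\varepsilon^{w(i,m,k)})$, where all the exponents $w(i,m,l)$ are distinct powers of two. We call $x_m(i)$ a *filler entry*.

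For $m\ne n$, expand any $2k\times2k$ minor of $(\boldsymbol E_m\ \boldsymbol E_n)$. Different permutations give different monomials in $\varepsilon$ and the Gaussian variables, so the minor is a nonzero polynomial. Almost surely, all these minors are therefore nonzero for all sufficiently small $\varepsilon>0$. The RFRP hypothesis of [3] then holds with $K=2k$.

The filler entries can form chains, but the next lemma limits their ability to do so.

**Lemma 2.** *Let $0<\varepsilon<12^{-Mk}$. For every $\boldsymbol\beta$, one can declare at most $2Mk$ filler entries exceptional so that the moduli of any two remaining nonzero filler entries differ by a factor greater than $3$.*

*Proof.* Consider all nonzero terms $\varepsilon^{w(i,m,l)}|\beta_m(l)|$ of the filler entries. Call two terms *tied* if their ratio lies in $[1/12,12]$, and take a maximal family of disjoint tied pairs. Each pair defines an edge, possibly a loop, of a multigraph on the $Mk$ indices $(m,l)$.

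Suppose there is a cycle, of length $j\le Mk$. Multiplying the ratios around it cancels the coefficients and gives $\varepsilon^h\in[12^{-j},12^j]$. Here $h$ is a signed sum of distinct powers of two, and hence a nonzero integer. This contradicts the choice of $\varepsilon$. The multigraph is thus a forest, and there are fewer than $Mk$ pairs.

Declare an entry exceptional if it contains a paired term. No two terms of the remaining entries are tied. The modulus of each such nonzero entry thus lies between $10/11$ and $12/11$ times its largest term. The largest terms of different entries differ by a factor greater than $12$, which proves the claim. ∎

Fix an integer $\rho\ge1$ and coefficient vectors $\boldsymbol\beta,\boldsymbol\beta'$, with signal matrices $\boldsymbol X,\boldsymbol X'$. Let $\boldsymbol X''$ have the main entries of $\boldsymbol X'$ and the filler entries of $\boldsymbol X$. For a row $i$ of a block $(\mathcal I,\mathcal J)$, put $a_m=\boldsymbol g_{im}^\top\boldsymbol\beta_m$ and $a_m'=\boldsymbol g_{im}^\top\boldsymbol\beta_m'$, and define
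$$\Phi_i=\min_{\pi,\boldsymbol s}\sum_{m\in\mathcal J}\frac{|a_m-a'_{\pi(m)}|^2}{1+s_m}.\tag{7}$$
The minimum is over permutations $\pi$ of $\mathcal J$ and integers $s_m\ge0$ with $\sum_ms_m\le\rho$.

**Lemma 3.** *Let $\varepsilon$ be as in Lemma 2. If row $i\in\mathcal I$ of $\boldsymbol X$ has at most $\rho$ exceptional entries, then it contributes at least $\Phi_i/(32|\mathcal I|)$ to $d(\boldsymbol X,\boldsymbol X'')^2$.*

*Proof.* Starting from $m\in\mathcal J$, iterate the optimal permutation of the row until it returns to $\mathcal J$, at an index $\pi(m)$. This gives edge-disjoint chains from the main entries of $\boldsymbol X$ to those of $\boldsymbol X''$, passing through their common filler entries. Let $s_m$ count the exceptional entries on the $m$th chain, and let $h$ be the distance between its endpoints. We may assume $h>0$.

One endpoint has modulus $r\ge h/2$. All points in the open ball of radius $h/4$ around it have modulus in $(r/2,3r/2)$. By Lemma 2, this ball contains at most one nonexceptional filler entry. Followed from that endpoint, the chain therefore leaves the ball within $s_m+2$ steps. By Cauchy–Schwarz, it costs at least $h^2/(16(s_m+2))\ge h^2/(32(1+s_m))$. Sum over $m$. ∎

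Blocks with $\rho$ channels control the total error of their channels. Over $\mathbb C$, a block can hold $\rho^2$ channels and still control the largest error.

**Lemma 4.** *Consider a block $(\mathcal I,\mathcal J)$ and put $\delta_m=\|\boldsymbol\beta_m-\boldsymbol\beta_m'\|$. In each case below, the following holds with probability at least $0.9$: for all $\boldsymbol\beta,\boldsymbol\beta'$, at least $|\mathcal I|/4$ rows of the block satisfy the stated inequality.*

*(a) If $|\mathcal J|\le\rho$ and $|\mathcal I|\ge C\rho k$, the inequality is $\Phi_i\ge(c/\rho)\sum_{m\in\mathcal J}\delta_m^2$.*

*(b) If $\mathbb F=\mathbb C$, $|\mathcal J|\le\rho^2$ and $|\mathcal I|\ge C\rho^2k\log(2\rho)$, the inequality is $\Phi_i\ge(c/\rho)\max_{m\in\mathcal J}\delta_m^2$.*

*Proof.* We use two standard results. First, consider the events defined by a fixed Boolean formula in $s$ polynomial inequalities, each of degree at most four in the sample and in $v$ real parameters. This class has VC dimension at most $2v\log_2(32es)$ [10, Theorem 2.2]. Second, for a class of VC dimension at most $V$ and at least $CV$ independent samples, all empirical frequencies are within $0.1$ of the true probabilities with probability at least $0.9$ [11, Theorem 8.3.23, with Markov's inequality].

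(a) Cauchy–Schwarz gives $\Phi_i\ge|\sum_m(a_m-a'_m)|^2/(2\rho)$. The sum is Gaussian with variance $\sum_m\delta_m^2$. Its squared modulus is thus at least $c\sum_m\delta_m^2$ with probability at least $0.4$. This event is one polynomial inequality with $O(\rho k)$ parameters, so the two cited results apply.

(b) *A fixed pair.* Fix $\boldsymbol\beta,\boldsymbol\beta'$ and a row. Relabel the channels so that $\delta=\delta_1=\max_m\delta_m$, and assume $\delta>0$. By symmetry, we may assume $\|\boldsymbol\beta_1\|\ge\delta/2$. Resample only $\boldsymbol g_{i1}$, obtaining $\tilde a_1,\tilde a_1'$ and a variable $\tilde\Phi_i$ with the same law as $\Phi_i$.

Superimpose optimal matchings for $\Phi_i$ and $\tilde\Phi_i$. The vertices $a_m,a'_m$ with $m\ne1$ have degree two, and $a_1,a_1',\tilde a_1,\tilde a_1'$ have degree one. The path starting at $a_1$ alternates between the two matchings, so it ends at $a_1'$ or $\tilde a_1$. Its length is therefore at least
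$$u=\min\{|a_1|/2,\ |a_1-a_1'|,\ |a_1-\tilde a_1|\}.$$
Each of these three quantities is the modulus of a Gaussian with standard deviation at least $\delta/4$. Thus $u\ge c\delta$ with probability at least $0.9$.

Condition on $a_1\ne0$. A centered complex Gaussian of any positive variance has density at most $1/(e\pi|z|^2)$ at $z$. On the ball of radius $|a_1|/2$ around $a_1$, each $a_m$ with $m\ne1$ therefore has density at most $4/(e\pi|a_1|^2)$. Variables of variance zero lie outside this ball.

The tuples in $\mathbb C^j$ that form a polygonal path of length at most $r$ from a given point have volume $(2\pi)^jr^{2j}/(2j)!$. Hence the probability that some path of length at most $|a_1|/2$ from $a_1$ visits $j$ of the points $a_m$, $m\ne1$, is at most
$$\frac{(2\rho^2/e)^j}{(2j)!}\le\left(\frac{e\rho^2}{2j^2}\right)^j.$$
For $j=4\rho$, this is less than $0.01$. The same bound holds for the points $a_m'$, $m\ne1$.

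With probability at least $0.8$, an initial segment of the alternating path thus has at most $8\rho$ edges and length at least $c\delta$. The denominators of these edges in (7) sum to at most $8\rho+2\rho$. Cauchy–Schwarz then gives $\Phi_i+\tilde\Phi_i\ge c^2\delta^2/(10\rho)$. Since the two variables have the same law, there is an absolute constant $0<c_1\le1/2$ with
$$\Pr(\Phi_i\ge c_1\delta^2/\rho)\ge0.4.\tag{8}$$

*All pairs.* Put $\eta=\sqrt{c_1}/(2\rho^2)$. Define $\hat\Phi_i\le\Phi_i$ by capping every distance in (7) at $\delta$ and then rounding it down to a multiple of $\eta\delta$. A capped edge costs at least $\delta^2/(1+\rho)\ge c_1\delta^2/\rho$, so capping preserves the inequality in (8). Rounding lowers the square root of the minimum by at most $\rho\eta\delta$. Therefore
$$\Pr\big(\hat\Phi_i\ge c_1\delta^2/(4\rho)\big)\ge0.4.$$
This event is a fixed Boolean function of the $O(\rho^6)$ inequalities $|a_m-a'_n|^2\ge l^2\eta^2\delta^2$, where $m,n\in\mathcal J$ and $1\le l\le1/\eta$. They involve $O(\rho^2k)$ real parameters, counting $\delta$ as one. The VC dimension is thus $O(\rho^2k\log(2\rho))$, and the claim follows. ∎

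**Theorem 2.** *Let $k\ge1$. In each case below, there are $k$-dimensional subspaces $\mathscr E_1,\dots,\mathscr E_M\subset\mathbb F^N$ such that every $\mathscr E_m+\mathscr E_n$ with $m\ne n$ has dimension $2k$ and the $2k$-RFRP, and the stated bound holds.*

*(a) If $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $N\ge CMk$, then $\kappa\le C(1+M^2k/N)^{1/4}$.*

*(b) If $\mathbb F=\mathbb C$ and $N\ge CMk\log^2(2M)$, then $\kappa\le C(1+M^2k/N)^{1/6}$.*

*Proof.* We will choose integers $\rho,t$ and blocks that meet the size conditions of Lemma 4, with each channel in at most $2t$ blocks. In such a block, the $|\mathcal I|\times|\mathcal J|k$ matrix of Gaussian entries has operator norm at most $C\sqrt{|\mathcal I|}$ with probability at least $0.9$ [11, Theorem 4.4.5]. The blocks are independent. We can therefore fix the Gaussian vectors so that this norm bound and the conclusion of Lemma 4 hold in every block, and the RFRP holds for all small $\varepsilon$.

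Given $\boldsymbol\beta$, call a block *jammed* if its rows contain more than $\rho|\mathcal I|/8$ exceptional entries. In an unjammed block, at most $|\mathcal I|/8$ rows have more than $\rho$ exceptional entries. By Lemmas 3 and 4, such a block contributes to $d(\boldsymbol X,\boldsymbol X'')^2$ at least
$$\frac c\rho\sum_{m\in\mathcal J}\delta_m^2\quad\text{in case (a) of Lemma 4},\qquad \frac c\rho\max_{m\in\mathcal J}\delta_m^2\quad\text{in case (b)}.\tag{9}$$
We will deduce that
$$d(\boldsymbol X,\boldsymbol X'')^2\ge(ct/\rho)\,\|\boldsymbol\beta-\boldsymbol\beta'\|^2.\tag{10}$$
This suffices, because
$$\|\boldsymbol X-\boldsymbol X''\|\le C\sqrt t\,\|\boldsymbol\beta-\boldsymbol\beta'\|,\qquad\|\boldsymbol X'-\boldsymbol X''\|\le\varepsilon\sqrt{Nk}\,\|\boldsymbol\beta-\boldsymbol\beta'\|.$$
For small enough $\varepsilon$, chosen independently of the signals, the triangle inequality then gives $\kappa\le C\sqrt\rho$.

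(a) Take $t=1$ and $\rho=\lceil8\sqrt R\rceil$. The assumption on $N$ gives $\rho\le M$. Partition the channels into $\lceil M/\rho\rceil\le2M/\rho$ groups of size at most $\rho$, and give each group $\lfloor N\rho/(2M)\rfloor\ge N\rho/(4M)$ samples. Lemma 4(a) applies. No block is jammed, since
$$\rho|\mathcal I|/8\ge\rho^2N/(32M)\ge2Mk.$$
Summing (9) proves (10).

(b) If $R\le1$, use part (a). Otherwise take $\rho=\lceil8R^{1/3}\rceil$ and $t=4\lceil\log_2M\rceil$. The assumption on $N$ gives
$$512R\le\rho^3\le729R\le M/32.$$

*Choice of blocks.* Take $t$ independent uniformly random orderings of the channels. Cut each ordering into consecutive *large groups* of size $\rho^2$, and also into consecutive *small groups* of size $\rho$. The last group of each kind may be shorter. The small groups refine the large ones, and groups from different orderings are counted separately. We claim that the orderings can be fixed so that
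$$\text{every set of }s\le\rho\text{ channels meets at least }ts/2\text{ large groups}.\tag{11}$$

To see this, reveal the $ts$ positions of a given set one at a time. Each falls in an already occupied large group with conditional probability at most $s\rho^2/(M-s)\le1/16$. The probability of at least $ts/2$ such repetitions is at most $2^{ts}16^{-ts/2}=2^{-ts}$. Since $\sum_{s\ge1}M^s2^{-ts}<1$, the claim follows.

Let $j=1$ for small groups and $j=2$ for large groups. Turn each group of type $j$ into a block with
$$\lfloor N\rho^j/(4tM)\rfloor\ge N\rho^j/(8tM)$$
samples. There are at most $2tM/\rho^j$ such groups, so at most $N$ samples are used in total. Because $N\ge CMk\log^2(2M)$, Lemma 4(a) applies to the small blocks and Lemma 4(b) to the large blocks.

*Proof of (10).* For any $\boldsymbol\beta$, Lemma 2 bounds the number of jammed blocks of type $j$ by
$$\frac{2Mk}{\rho^{j+1}N/(64tM)}=\frac{128tR}{\rho^{j+1}}.$$
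Thus at most $t\rho/4$ small blocks and at most $t/4$ large blocks are jammed.

Let $\mathcal S$ consist of the channels that lie in fewer than $t/4$ unjammed small blocks. Suppose that $\mathcal S$ contains $\rho$ channels. By (11), they meet at least $t\rho/2$ small blocks, and fewer than $t\rho/4$ of these are unjammed. More than $t\rho/4$ small blocks would then be jammed, which is impossible. Hence $|\mathcal S|<\rho$.

By (11) and Hall's theorem, we can assign to each channel of $\mathcal S$ a set of $t/2$ large blocks containing it, with no block assigned twice. At least $t/4$ of the blocks assigned to each channel are unjammed. By (9), the large blocks contribute at least $(ct/\rho)\sum_{m\in\mathcal S}\delta_m^2$. The small blocks contribute at least $(ct/\rho)\sum_{m\notin\mathcal S}\delta_m^2$. Adding the two bounds proves (10). ∎

**Corollary 2.** *Let $k\ge2$, and consider all $k$-dimensional subspaces satisfying the RFRP hypothesis of [3, Theorem 1]. The infima of $\kappa$ and of $\kappa_\circ$ over these subspaces are both of order*
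$$(M^2k/N)^{1/6}\quad\text{over }\mathbb C,\text{ for }CMk\log^2(2M)\le N\le M^2k,$$
$$(M^2k/N)^{1/4}\quad\text{over }\mathbb R,\text{ for }CMk\le N\le M^2k.$$
*Over either field, and for every sufficiently large fixed $A$, the least $N$ that permits amplification at most $A$ is $\Theta(M^2k)$, with constants depending only on $A$.*

*Proof.* Combine Theorems 1 and 2 with $\kappa_\circ\le\kappa$. For the last claim, Theorem 1 forces $N\ge cM^2k/A^{2q+2}$, and Theorem 2(a) gives an absolute bound on $\kappa$ once $N\ge CM^2k$. ∎

## 4. Conclusion

For subspaces of dimension $k\ge2$, the rank condition that guarantees uniqueness with $2Mk$ samples forces order $M^2k$ samples for bounded worst-case noise amplification. In the ranges of Corollary 2, the optimal tradeoff has exponent $1/6$ over $\mathbb C$ and $1/4$ over $\mathbb R$. These are worst-case statements, in which the channel amplitudes may differ by arbitrarily large factors. The matching constructions also have a very large dynamic range, and no efficient decoder is claimed for them. We leave open the exact order for $N<CMk$, and over $\mathbb C$ also for $CMk\le N<CMk\log^2(2M)$, where our lower and upper bounds have exponents $1/6$ and $1/4$.
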